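\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Distributionally Robust Planning:\\ The Complexity of Entropic Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A plan made for one environment is often executed in a slightly different one. One safeguard is to maximize the worst expected return over a Kullback--Leibler (KL) ball around the law of the whole trajectory. This criterion, the entropic value-at-risk (EVaR), has deterministic Markov optimal policies and reduces to a search over one scalar. It has remained open whether the search can be done exactly in polynomial time, and how many policies it can meet. We settle both questions. First, we give a stationary four-state model in which the number of optimal policies, as the risk level varies, is exponential in the horizon. We then prove that EVaR planning is NP-complete, even for one fixed stationary transition kernel with eight states and two actions, and with five possible returns. Finally, we show that $O(\sqrt{\log(1/b)/\eps})$ dynamic programs give $\eps$-optimal policies for all radii at once, where $b\le1/4$ bounds the probability of the worst return from below. This improves the known $1/\eps$ dependence, and we prove a matching oracle lower bound.
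\end{abstract}

\section{Introduction}

Many operational decisions are made in sequence, using a model fitted to the past. When the plan is deployed, the environment may have shifted in a way that is hard to attribute to any single period. Two examples illustrate this.

$\bullet$ \textit{Inventory control.} A retailer plans a season of orders from last year's demand. This year's demand may be slightly off in every week, or far off in a few.

$\bullet$ \textit{Multi-stage treatment.} A protocol designed at one hospital is adopted by another, where both the patient mix and the response at each stage may differ.

In both cases it is natural to bound the total shift. For one-step decisions, Si, Zhang, Zhou and Blanchet \cite{si} do so with a single KL ball of radius $\delta$ around the joint law of contexts and rewards. Their key idea is to work with the dual, in which the adversary is replaced by one scalar $\alpha$ shared by all contexts. When reward values have probability bounded below, they control the dual uniformly in $\alpha$ and obtain statistical guarantees that do not depend on $\delta$. We apply this idea to a computational question about Markov decision processes (MDPs).

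\subsection{Main Challenges}

With one KL ball around the trajectory law, the robust value of a policy is the EVaR of its return \cite{ahmadi}. For fixed $\alpha$, the best policy is found by dynamic programming. Two difficulties remain.
\begin{enumerate}
\item \textbf{Loss of concavity.} The dual objective is concave in $\alpha$ for each policy, but its maximum over policies is not. Existing algorithms therefore use a grid \cite{hpg,su}, at a cost polynomial in $1/\eps$ rather than $\log(1/\eps)$.
\item \textbf{The size of the optimality front.} One can instead list the policies that are optimal for some $\alpha$, as Marthe, Bounan, Garivier and Vernade \cite{marthe} propose. Their experiments suggest that the list has about as many entries as there are state--time pairs, but no polynomial bound is known.
\end{enumerate}
This raises the following question: \textit{can a robust plan be computed exactly in polynomial time and, if not, how many dynamic programs does a given accuracy require?}

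\subsection{Our Message and Its Practical Implications}

A single dual variable can encode an entire search problem. We construct a four-state chain whose Bellman recursion computes the squared distance from the suitably transformed dual variable to an exponentially long arithmetic progression (Lemma~\ref{lem:fold}).

First, this chain has an exponentially large optimality front, whether one varies $\alpha$ or $\delta$ (Theorem~\ref{thm:front}). Every method that lists the front therefore needs exponential time in the worst case.

Second, two copies of the chain test a number and its square against two progressions. This expresses a quadratic congruence, so EVaR planning is NP-complete (Theorem~\ref{thm:hard}). The dynamics are the same in all the hard instances, and only the horizon and eight terminal lotteries vary. On these instances the conditional value-at-risk (CVaR), for which EVaR is often used as a tractable substitute, can be optimized in polynomial time.

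Third, approximation is cheaper than was known. Under a weak form of the positivity assumption of \cite{si}, one grid with $O(\eps^{-1/2})$ points serves every radius (Theorem~\ref{thm:grid}). No adaptive choice of dual variables improves its order (Theorem~\ref{thm:oracle}). A decision maker can thus trace the whole trade-off between robustness and value before choosing $\delta$.

\subsection{Related Work}

Dynamic programming for fixed $\alpha$ is due to Howard and Matheson \cite{howard}. Hau, Petrik and Ghavamzadeh \cite{hpg} show that EVaR has deterministic Markov optimal policies, and approximate it with $O(1/\eps)$ dynamic programs for a fixed radius. Su, Petrik and Grand-Cl\'ement \cite{su} treat total rewards. An earlier dynamic program over risk levels was shown to be incorrect in \cite{hdgp}. Marthe et al.\ \cite{marthe} introduce the optimality front and leave open how to compute it optimally. Sample complexity is studied in \cite{chavez}. To our knowledge, neither a hardness result for EVaR planning nor a superpolynomial lower bound on the front has appeared.

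Known hardness results for neighboring criteria have different sources. Those for mean--variance criteria use large rewards or restricted policy classes \cite{mannor}. For general nonrectangular sets of transition kernels, even evaluating a policy is hard \cite{wkr}. In our instances rewards are small, policies are unrestricted and evaluation is easy. For deterministic dynamics with costs linear in a parameter, the analogous front has quasi-polynomial worst-case size; see \cite{gajjar} and the work of Carstensen and Gusfield discussed there.

Several of our tools have precedents. The recursion in Lemma~\ref{lem:fold} is a relative of Yarotsky's sawtooth approximation of the square function \cite{yarotsky}. Placing candidate solutions on a parabola goes back at least to Matsui \cite{matsui}. Our main reduction starts from a theorem of Manders and Adleman \cite{manders}, and a second one uses the encoding of truth values by residues from \cite{stockmeyer}. The oracle bound is a hidden-bump argument of the kind found in \cite{ny}.

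\section{A Distributionally Robust Formulation of Planning}\label{sec:model}

\subsection{Finite-Horizon Models}

A model has $S$ states, $A$ actions, an initial law, a stationary kernel $p(s'\mid s,a)$, transition rewards $r(s,a,s')$ and a horizon $H$. In the final state $s$, a terminal reward is drawn from a finitely supported lottery $\nu_s$. The return $Y$ is the sum of all rewards. Policies may be randomized and history-dependent, and $\P^\pi$ is the law of the trajectory, including the terminal draw, under policy $\pi$.

\begin{definition}
For $\delta>0$, the robust value of $\pi$ and the optimal robust value are
\[
Q_\delta(\pi)=\inf\{\E_{\P}[Y]: D(\P\|\P^\pi)\le\delta\},\qquad Q^*_\delta=\sup_\pi Q_\delta(\pi),
\]
where $D$ is the KL divergence. A policy is $\eps$-optimal if $Q_\delta(\pi)\ge Q^*_\delta-\eps$.
\end{definition}

\subsection{The Dual Problem}

For $\alpha>0$, put $z=e^{-1/\alpha}\in(0,1)$ and define
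\[
w_\pi(z)=\E^\pi[z^Y],\qquad \rho_\pi(\alpha)=-\alpha\log w_\pi(z),\qquad \phi_\pi(\alpha)=\rho_\pi(\alpha)-\alpha\delta .
\]
By continuity, $\rho_\pi(0)$ is the smallest possible return. We write $w^*=\inf_\pi w_\pi$, $\rho^*=\sup_\pi\rho_\pi$ and $\phi^*=\sup_\pi\phi_\pi$. A policy attaining $\rho^*(\alpha)$ is called $\alpha$-optimal. We use the following known facts.

\begin{lemma}[Strong duality and dynamic programming]\label{lem:dual}
For every policy, $Q_\delta(\pi)=\max_{\alpha\ge0}\phi_\pi(\alpha)$ \cite{ahmadi,hu,si}. For every $\alpha\ge0$, backward induction yields a deterministic Markov $\alpha$-optimal policy $\pi_\alpha$ \cite{howard,hpg}. Hence $Q^*_\delta=\max_{\alpha\ge0}\phi^*(\alpha)$, and $\pi_\alpha$ attains $Q_\delta^*$ whenever $\alpha$ attains this maximum.
\end{lemma}

The last statement is the sequential form of \cite[Proposition 2]{si}. We call a routine that maps $\alpha$ to $\pi_\alpha$ and its return law an \emph{entropic planner}.

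\section{The Optimality Front}\label{sec:front}

\subsection{Construction}

Fix $A\ge2$, and let $k=2A-1$ and $N=(k^H+1)/2$.

\begin{definition}[Folding chain]
The states are $s_0,s_1,s_2,s_3$. In state $s_i$ with $i\in\{0,1\}$, action $a\in\{0,\dots,A-1\}$ sets $\theta=(2a+i)/k$. The chain then moves to $s_0,s_1,s_2$ with probabilities
\[
\frac{1-\theta}{2},\qquad\frac{\theta}{2},\qquad\frac{\theta(1-\theta)}{2},
\]
and to $s_3$ otherwise. Under every action, $s_2$ returns to itself with probability $1/(2k^2)$ and moves to $s_3$ otherwise, and $s_3$ is absorbing.
\end{definition}

Let $g_x(\lambda)=x^2-2x\lambda$. Given \emph{endpoints} $u\ne v$, assign to the four states the terminal costs
\begin{equation}\label{eq:costs}
c_{s_0}=g_u,\qquad c_{s_1}=g_v,\qquad c_{s_2}=-(v-u)^2,\qquad c_{s_3}=0 .
\end{equation}
Each is an affine function of $\lambda$.

\begin{lemma}[Folding]\label{lem:fold}
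Let $G=\{u+2j(v-u)/k^H:0\le j<N\}$. Start the chain at $s_0$ and let $X_H$ be its state after $H$ steps. Then, for every $\lambda\in\mathbf R$,
\[
\min_\pi\E^\pi[c_{X_H}(\lambda)]=2^{-H}\big(\dist(\lambda,G)^2-\lambda^2\big).
\]
\end{lemma}

Every arithmetic progression with $N$ terms arises in this way. The next lemma lets the dual variable play the role of $\lambda$. Assume that $q=e^{-\delta}$ is rational, put $z_0=q/6$, and define, for $d\in\{1,2\}$,
\[
\xi=\frac{z-z_0}{1-z},\qquad \omega=\frac{(1-z)^2}{(1-z_0)^2z},\qquad
w_0(z)=q+\frac{1-q}{d}\sum_{i=1}^d\omega^i\xi^{2i}.
\]
As $\alpha$ runs through $(0,\infty)$, the variable $\xi$ increases through $(-z_0,\infty)$, and $\omega>0$.

\begin{lemma}[Lotteries]\label{lem:lottery}
There are rationals $b,\eta_0\in(0,1)$, depending only on $q$, with the following property. If $1\le i\le d$ and $c$ is an affine function with coefficients in $[-\eta_0,\eta_0]$, then
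\[
w_0(z)+(1-q)\,\omega^i\,c(\xi^i)
\]
is the generating function of a law on $\{-d,\dots,d\}$ that gives each point mass at least $b$. If $c$ has rational coefficients, the masses are rational and computable in polynomial time.
\end{lemma}

The proofs of both lemmas are in Appendix~\ref{app:construction}.

\subsection{Size of the Front}

The \emph{entropic front size} of a model is the least size of a set of policies that contains an $\alpha$-optimal policy for every $\alpha>0$. The \emph{robust front size} is defined in the same way, with a maximizer of $Q_\delta$ for every $\delta>0$.

\begin{theorem}\label{thm:front}
There are four lotteries on $\{-1,0,1\}$ and a universal constant $H_0$ such that the following holds for every $A\ge2$. With these terminal lotteries and no other rewards, the folding chain started at $s_0$ has entropic front size at least $\big((2A-1)^H+1\big)/2$. For $H\ge H_0$, the same bound holds for its robust front size.
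\end{theorem}

The next bound equals $(2A-1)^{2H}$ when $S=4$ and $m=3$. The exponent in Theorem~\ref{thm:front} is therefore correct up to a factor of two.

\begin{proposition}\label{prop:upper}
If a model has only terminal rewards and they take $m$ values, then its entropic front size is at most $\big(1+S\binom A2(m-1)\big)^H$. Its robust front size is larger by at most one.
\end{proposition}

Both results are proved in Appendix~\ref{app:front}.

\section{Exact Distributionally Robust Planning}\label{sec:hard}

A large front does not by itself make it hard to find the best policy for one radius. We now show that this is hard too. Fix $\delta>0$ with $e^{-\delta}$ rational. An instance of \textsc{Robust Planning} is a model with rational probabilities in binary, together with a threshold $\tau$. The rewards, $\tau$ and $H$ are integers written in unary. The question is whether $Q^*_\delta\ge\tau$.

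\begin{theorem}\label{thm:hard}
\textsc{Robust Planning} is NP-complete. It is NP-hard with $\tau=0$ and only terminal rewards in each of the following cases.
\begin{enumerate}
\item The dynamics are two disjoint copies of the folding chain with $A=2$, started at $s_0$ in a uniformly chosen copy, and the rewards lie in $\{-2,\dots,2\}$.
\item There are three actions, and the rewards lie in $\{-1,0,1\}$.
\end{enumerate}
In both cases one may require every reward value to have probability at least $b=b(\delta)>0$ under every policy. Moreover, unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\eps$-optimal deterministic Markov policy in case 1 in time polynomial in the input size and $\log(1/\eps)$.
\end{theorem}

The main obstacle is the term $-\lambda^2$ in Lemma~\ref{lem:fold}. It cannot be removed inside the chain, because a minimum of affine functions is concave. The law $w_0$ is designed to cancel it. In case 1 we obtain, for two progressions $G_1$ and $G_2$, the exact identity
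\begin{equation}\label{eq:key}
w^*(z)=q+\frac{1-q}{2}\Big(\omega\,\dist(\xi,G_1)^2+\omega^2\dist(\xi^2,G_2)^2\Big).
\end{equation}
Since $\phi^*(\alpha)=-\alpha\log(w^*(z)/q)$, the optimal robust value reaches zero precisely when some element of $G_1$ has its square in $G_2$. The full proof is in Appendix~\ref{app:hard}.

\begin{remark}
Three reward values are necessary for hardness, unless $\mathrm P=\mathrm{NP}$. With two values, $Q_\delta$ is nondecreasing in the probability of the larger one, so a risk-neutral optimal policy is also robustly optimal. CVaR is easy for any number of terminal values. At level $t$ it equals $\max_y\{y-t^{-1}\E[(y-Y)_+]\}$, where $y$ ranges over these values, so one risk-neutral dynamic program per value suffices.
\end{remark}

\section{Approximate Distributionally Robust Planning}\label{sec:approx}

\subsection{Algorithm and Performance Guarantee}

In this section we rescale so that all returns lie in an interval of length one. The following condition is a weak form of \cite[Assumption 2.2]{si}.

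\begin{assumption}[Positive probability of the worst return]\label{ass:b}
Under each deterministic Markov policy, the smallest possible return has probability at least $b>0$.
\end{assumption}

Every finite model satisfies it for some $b$: if all nonzero probabilities in the model are at least $p$, one may take $b=p^{H+2}$. Our bound depends on $b$ only through $\ell=2+\log(1/b)$.

\begin{algorithm}[ht]
\caption{Robust Planning for All Radii}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an entropic planner, $\ell$, and an accuracy $\eps\in(0,1]$.
\STATE Set $K=\lceil\sqrt{\ell/\eps}\,\rceil$ and
$\mathcal G=\{\eps j^2/(2\ell^2):0\le j\le K\}\cup\{1/(2\eps j^2):1\le j\le K\}$.
\STATE Compute $\pi_\alpha$ and $\rho^*(\alpha)$ for every $\alpha\in\mathcal G$.
\STATE Given any $\delta>0$, \textbf{return} $\pi_\alpha$ for an $\alpha\in\mathcal G$ that maximizes $\rho^*(\alpha)-\alpha\delta$.
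\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:grid}
Under Assumption~\ref{ass:b}, Algorithm~\ref{alg} makes at most $2\lceil\sqrt{\ell/\eps}\,\rceil+1$ planner calls and returns an $\eps$-optimal policy for every $\delta>0$. For a given $\delta$ and $\eps\le\min\{1,\delta\}$, and regardless of $b$, an $\eps$-optimal policy can be found with
$O\big(\eps^{-1/2}(1+\sqrt\delta\log(\delta/\eps))\big)$ calls.
\end{theorem}

\subsection{Oracle Lower Bound}

We next consider algorithms that see the model only through an entropic planner. They may be adaptive and randomized.

\begin{theorem}\label{thm:oracle}
Let $\beta_0>0$ solve $\cosh\beta_0=e^\delta$, and put
\[
n=\Big\lfloor\min\Big\{\tfrac14\sqrt{\beta_0/\eps},\ \tfrac1{16\eps}\Big\}\Big\rfloor,\qquad b=\frac1{1+e^{2\beta_0}} .
\]
Suppose an algorithm makes at most $T$ planner calls and, on every model satisfying Assumption~\ref{ass:b} with this $b$, returns an $\eps$-optimal deterministic policy with probability at least $2/3$. Then $T\ge n/6-1$.
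\end{theorem}

Thus the exponent $1/2$ is optimal at every fixed radius. Further, any $b\le1/4$ corresponds to $\beta_0=\frac12\log(1/b-1)$, which is of order $\ell$. For $b\le1/4$ and $\eps\le1/\ell$, the number of calls needed to serve all radii is therefore $\Theta(\sqrt{\ell/\eps})$. Both theorems are proved in Appendix~\ref{app:approx}.

\section{Extension to Other Planning Criteria}\label{sec:ext}

The hardness does not depend on terminal lotteries or on the finite horizon. In particular, it covers the criteria of \cite{hpg,su}.

\begin{corollary}\label{cor:ext}
For fixed $\delta>0$ with $e^{-\delta}$ rational, deciding whether $Q^*_\delta\ge0$ is NP-hard for each of the following:
\begin{enumerate}
\item stationary finite-horizon models with $40$ states, two actions, deterministic transition rewards and no terminal reward;
\item infinite-horizon models with any fixed discount factor $\gamma\in(0,1)$;
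\item total-reward models in which every policy reaches a zero-reward sink.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:ext}.

\section{Conclusion}

The scalar dual that makes KL-robust policy learning statistically easy also determines the complexity of KL-robust planning. Exact planning is NP-complete with fixed dynamics, the optimality front can be exponential, and the optimal number of dynamic programs scales as $\eps^{-1/2}$. Our hard instances involve exponentially small differences in value, as Theorem~\ref{thm:grid} leads one to expect. They are consistent with the small fronts seen in the experiments of \cite{marthe}. We do not know whether randomly perturbed models have polynomial fronts, or whether the logarithm in the second part of Theorem~\ref{thm:grid} is needed.

\appendix
\section{Proofs of Main Results}

\subsection{Auxiliary Results}

We use two published results.
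\begin{itemize}
\item Given positive integers $r,m,B$ in binary, it is NP-complete to decide whether some integer $x$ with $1\le x<B$ satisfies $x^2\equiv r\pmod m$ (\cite{manders}; \cite[Problem AN1]{gj}).
\item Given a univariate rational polynomial as a full list of coefficients, one can determine in polynomial time which signs it takes on $(0,1)$ \cite{bpr}.
\end{itemize}

For a fixed policy, let $\beta=1/\alpha$ and $\Lambda(\beta)=\log\E[e^{-\beta Y}]$. Then $\Lambda''(\beta)$ is the variance of $Y$ under the law tilted by $e^{-\beta Y}$. Differentiating $\rho(\alpha)=-\alpha\Lambda(1/\alpha)$ gives
\begin{equation}\label{eq:deriv}
\rho'(\alpha)=\beta\Lambda'(\beta)-\Lambda(\beta)=\int_0^\beta t\Lambda''(t)\,dt,\qquad
\rho''(\alpha)=-\beta^3\Lambda''(\beta).
\end{equation}
The next estimate is a version of the one behind \cite[Lemma 6]{si}.

\begin{lemma}\label{lem:tv}
Let $\nu,\nu'$ be laws on a finite set of diameter $M$, each giving mass at least $b$ to its smallest point. Then $|\rho_\nu(\alpha)-\rho_{\nu'}(\alpha)|\le (M/b)\,\mathrm{TV}(\nu,\nu')$ for all $\alpha\ge0$.
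\end{lemma}
\begin{proof}
Translate the smallest point to $0$. For $\alpha>0$, the two expectations of $e^{-Y/\alpha}$ are at least $b$, and they differ by at most $(1-e^{-M/\alpha})\mathrm{TV}\le(M/\alpha)\mathrm{TV}$. The logarithm is $1/b$-Lipschitz on $[b,\infty)$. For $\alpha=0$, the two values coincide.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:fold} and~\ref{lem:lottery} in Section~\ref{sec:front}}\label{app:construction}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Fix $\lambda$, and let $V_h$ be the optimal cost with $h$ steps remaining. Put $\Delta_h=(v-u)/k^h$. For $i\in\{0,1\}$, let
\[
G_h^i=\{u+j\Delta_h:\ 0\le j\le k^h,\ j\equiv i \!\!\pmod 2\},
\]
and call $j$ the index of the point. Clearly $V_h(s_3)=0$ and $V_h(s_2)=-2^{-h}\Delta_h^2$. We claim that
\begin{equation}\label{eq:induct}
V_h(s_i)=2^{-h}\min_{x\in G_h^i}g_x(\lambda),\qquad i\in\{0,1\}.
\end{equation}
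For $h=0$ this is \eqref{eq:costs}. If it holds for $h$, the Bellman equation gives
\begin{align*}
2^{h+1}V_{h+1}(s_i)&=\min\big\{(1-\theta)g_x(\lambda)+\theta g_y(\lambda)-\theta(1-\theta)\Delta_h^2\big\}\\
&=\min\big\{g_{(1-\theta)x+\theta y}(\lambda)+\theta(1-\theta)\big((x-y)^2-\Delta_h^2\big)\big\}.
\end{align*}
The minima are over $x\in G_h^0$, $y\in G_h^1$ and $\theta=t/k$, where $0\le t\le k$ and $t\equiv i\pmod 2$.

The last term is nonnegative, since $|x-y|\ge|\Delta_h|$. If $x$ and $y$ have indices $j_0$ and $j_1$, then $(1-\theta)x+\theta y$ has index $(k-t)j_0+tj_1$ at level $h+1$. This index has the parity of $t$, so the point lies in $G_{h+1}^i$. This proves ``$\ge$'' in \eqref{eq:induct} at level $h+1$.

Conversely, the index of any point of $G_{h+1}^i$ lies between $kj_0$ and $kj_1$ for two adjacent indices at level $h$, with $j_0$ even and $j_1$ odd. Its distance $t$ from $kj_0$ satisfies $0\le t\le k$ and $t\equiv i\pmod2$. This choice represents the point and makes the last term vanish, which proves ``$\le$''.

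Finally, $G=G_H^0$ and $g_x(\lambda)=(\lambda-x)^2-\lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
We have
\[
\omega\xi^2=\frac{z-2z_0+z_0^2z^{-1}}{(1-z_0)^2},\qquad
\omega^2\xi^4=\frac{z^2-4z_0z+6z_0^2-4z_0^3z^{-1}+z_0^4z^{-2}}{(1-z_0)^4}.
\]
Both equal $1$ at $z=1$, so the coefficients of $w_0$ sum to one. Since $z_0=q/6<1/6$, its constant coefficient is at least
$q-2z_0/(1-z_0)^2\ge 13q/25$.
For $d=1$, the other two coefficients are positive. For $d=2$, those of $z^{\pm2}$ are positive, and those of $z^{\pm1}$ are positive multiples of $(1-z_0)^2-4z_0>1/36$. Hence $w_0$ generates a law with full support on $\{-d,\dots,d\}$.

The functions $\omega^i$ and $\omega^i\xi^i$ are fixed rational Laurent polynomials with exponents in $[-i,i]$, and they vanish at $z=1$. Adding multiples of them preserves the total mass. Let $b$ be half the smallest mass of $w_0$, over both values of $d$. Then every sufficiently small rational $\eta_0>0$ has the stated property.
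\end{proof}

\subsection{Proof of the front size results in Section~\ref{sec:front}}\label{app:front}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
Apply Lemma~\ref{lem:lottery} with $q=1/2$ and $d=1$. Here $q$ serves only to define the lotteries, and the radius will vary. Take $u=0$ and $v=\eta_0/2$, and give state $s$ the lottery generated by $w_0+\frac12\omega c_s(\xi)$. These lotteries do not depend on $A$ or $H$. Then
\[
w_\pi=w_0+\tfrac12\omega L_\pi(\xi),\qquad\text{where } L_\pi(\lambda)=\E^\pi[c_{X_H}(\lambda)]\text{ is affine in }\lambda .
\]

(1) \emph{Entropic front.} For $x\in G\subset[0,v]$, let $\alpha_x$ be the value of $\alpha$ at which $\xi=x$. By Lemma~\ref{lem:fold}, $\min_\pi L_\pi=2^{-H}g_x$ in a neighborhood of $x$. If $\pi$ is $\alpha_x$-optimal, the affine function $L_\pi-2^{-H}g_x$ is nonnegative near $x$ and vanishes at $x$, so it is identically zero. Thus every $\alpha_x$-optimal policy has generating function
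\[
w_x=w_0+2^{-H-1}\omega\,g_x(\xi).
\]
These $N$ functions are distinct, which proves the first claim.

(2) \emph{Robust front.} Let $\rho_x$ correspond to $w_x$, and choose the radius $\delta_x=\rho_x'(\alpha_x)$, which is positive by \eqref{eq:deriv}. The concave function $\phi_x(\alpha)=\rho_x(\alpha)-\alpha\delta_x$ is maximized at $\alpha_x$.

All $\alpha_x$ lie in a fixed compact interval in $(0,\infty)$. Choose $r>0$ so that its closed $r$-neighborhood $J$ also lies in $(0,\infty)$. Every return value has mass at least $b$, so \eqref{eq:deriv} gives $-\phi_x''\ge2\kappa$ on $J$ for a universal $\kappa>0$. By concavity,
\begin{equation}\label{eq:curv}
\phi_x(\alpha_x)-\phi_x(\alpha)\ge\kappa\min\{(\alpha-\alpha_x)^2,r^2\}\qquad(\alpha\ge0).
\end{equation}
We claim that, for a universal $C$,
\begin{equation}\label{eq:gain}
\rho^*(\alpha)-\rho_x(\alpha)\le C2^{-H}\min\{(\alpha-\alpha_x)^2,r^2\}\qquad(\alpha\ge0).
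\end{equation}
Lemma~\ref{lem:fold} gives $w_x-w^*\le2^{-H-1}\omega(\xi-x)^2$. Also $w^*\ge b$, so $\rho^*-\rho_x\le\alpha(w_x-w^*)/b$. On $J$, the quantities $\alpha$ and $\omega$ are bounded and $\xi$ is Lipschitz in $\alpha$. This proves \eqref{eq:gain} for $|\alpha-\alpha_x|\le r$.

For the remaining $\alpha$, note that under every policy
\[
\P^\pi(X_H\ne s_3)\le2^{-H}+\sum_{j=1}^H2^{-j}(2k^2)^{-(H-j)}\le3\cdot2^{-H}.
\]
Any two return laws are therefore within $6\cdot2^{-H}$ in total variation, and Lemma~\ref{lem:tv} completes the proof of \eqref{eq:gain}.

Once $C2^{-H}<\kappa$, inequalities \eqref{eq:curv} and \eqref{eq:gain} show that $\alpha_x$ is the unique maximizer of $\phi^*$ at radius $\delta_x$. Let $\pi$ maximize $Q_{\delta_x}$, and let $\alpha'$ maximize $\phi_\pi$. Then $\phi^*(\alpha')\ge\phi_\pi(\alpha')=Q^*_{\delta_x}$. Hence $\alpha'=\alpha_x$ and $\pi$ is $\alpha_x$-optimal. By part (1), $w_\pi=w_x$, so the $N$ radii require $N$ different policies.
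\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Suppose that, on some interval of $z$, one Markov policy is optimal from every state with $h$ steps remaining. On that interval, each action value with $h+1$ steps remaining is a linear combination of the $m$ functions $z^y$. By Descartes' rule of signs, two such combinations are identical or agree at no more than $m-1$ positive points. The interval thus splits into at most $1+S\binom A2(m-1)$ pieces, on each of which one decision rule is optimal, including at the endpoints by continuity. Induction on $h$ gives the first claim. By Lemma~\ref{lem:dual}, adding the policy $\pi_0$ gives the second.
\end{proof}

\subsection{Proof of the NP-completeness result in Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(1) \emph{Membership in NP.} By Lemma~\ref{lem:dual}, a deterministic Markov policy serves as a certificate. Its return law is computed in polynomial time by a forward recursion over the state and the accumulated reward. We have $Q_\delta(\pi)\ge\tau$ if and only if the smallest return is at least $\tau$ or $w_\pi(z)\le qz^\tau$ for some $z\in(0,1)$. After clearing negative powers, the latter is a sign test for a polynomial of polynomial degree.

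(2) \emph{Hardness in case 1.} Let $(r,m,B)$ be a quadratic congruence instance, where we may assume $B\ge2$. Take the least $H$ with $N=(3^H+1)/2\ge B^2$. Let $r'$ be the largest integer that is at most $(B-1)^2$ and congruent to $r$ modulo $m$. Put
\[
G_1'=\{1,\dots,N\},\qquad G_2'=\{r'-jm:0\le j<N\}.
\]
An integer $x$ solves the instance if and only if $x\in G_1'$ and $x^2\in G_2'$.

Let $R\ge1$ be the largest absolute value of the endpoints that produce these two progressions in Lemma~\ref{lem:fold}. Set
\[
\eta=\frac{\eta_0}{2^{H+2}R},\qquad G_i=\eta^iG_i' ,
\]
and let $c^i_s$ be the costs \eqref{eq:costs} for $G_i$. The scaled endpoints are at most $\eta R\le1/8$ in absolute value. Hence the coefficients of $2^Hc_s^i$ are at most $2^H\cdot4\eta R=\eta_0$ in absolute value. By Lemma~\ref{lem:lottery} with $d=2$, we may give state $s$ of copy $i$ the lottery generated by
\[
w_0(z)+(1-q)\,\omega^i\,2^Hc^i_s(\xi^i).
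\]
The construction takes polynomial time, since $H=O(\log B)$.

The policy observes which copy it is in, so the two copies are optimized separately. Applying Lemma~\ref{lem:fold} to copy $i$ with $\lambda=\xi^i$ gives
\[
w^*=w_0+\frac{1-q}2\sum_{i=1}^2\omega^i\big(\dist(\xi^i,G_i)^2-\xi^{2i}\big),
\]
which is \eqref{eq:key}. If $x$ solves the congruence instance, choose $\alpha$ with $\xi=\eta x$. Then $w^*(z)=q$, so $\phi^*(\alpha)=0$ and $Q_\delta^*\ge0$.

Suppose there is no solution. If a real $\lambda$ is within $1/(8N)$ of some $x\in G_1'$, then $|\lambda^2-x^2|\le(2N+1)/(8N)<1/2$. Since the integer $x^2$ is not in $G_2'$, we get $\dist(\lambda^2,G_2')\ge1/2$. Taking $\lambda=\xi/\eta$ shows that
\[
\dist(\xi,G_1)\ge\frac{\eta}{8N}\quad\text{or}\quad\dist(\xi^2,G_2)\ge\frac{\eta^2}2 .
\]
For $z\le1/2$ we have $\omega\ge1/2$, so the parenthesis in \eqref{eq:key} is at least $\eta^4/(128N^2)$. For $z>1/2$ we have $\xi\ge2/3$ and $\omega\xi^2\ge1/9$. Since $G_1\subset(0,1/8]$, the parenthesis is then at least $\omega\xi^2/4\ge1/36$. Every policy therefore satisfies
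\begin{equation}\label{eq:gap}
w_\pi(z)\ge q+\zeta\quad\text{for all }z\in(0,1),\qquad\text{where }\zeta=\frac{(1-q)\eta^4}{256N^2}.
\end{equation}

Consider any policy that satisfies \eqref{eq:gap}. For $\alpha\ge1/\log(1/b)$ we use $\phi_\pi(\alpha)\le-\alpha\log(1+\zeta)$. For smaller $\alpha$, the mass at $-2$ gives $\phi_\pi(\alpha)\le-2+\alpha\log(1/b)\le-1$. Thus
\begin{equation}\label{eq:valuegap}
Q_\delta(\pi)\le-\eps_0,\qquad\text{where }\eps_0=\min\Big\{1,\frac{\log(1+\zeta)}{\log(1/b)}\Big\}.
\end{equation}
In particular $Q_\delta^*<0$ when there is no solution, which proves NP-hardness.

(3) \emph{High accuracy.} Choose a positive rational $\eps<\eps_0$ of polynomial bit length, and let $\pi$ be an $\eps$-optimal deterministic Markov policy. If the congruence instance has a solution, then $Q_\delta(\pi)>-\eps_0$, so \eqref{eq:gap} fails by \eqref{eq:valuegap}. Otherwise \eqref{eq:gap} holds. Since \eqref{eq:gap} is a polynomial sign test, $\pi$ decides the instance in polynomial time.

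(4) \emph{Hardness in case 2.} Take a 3-SAT formula with $n$ variables and $m$ clauses, and let $p_1,\dots,p_n$ be the first $n$ primes. Use $A=3$ and the least $H$ with $N\ge p_1\cdots p_n$, so that $H=O(n\log n)$. For a literal $l$ of variable $i$, let
\[
G_l'=\{e+jp_i:0\le j<N\},
\]
where $e=1$ if $l$ is positive and $e=0$ otherwise. The progressions of opposite literals are disjoint. By the Chinese remainder theorem, the formula is therefore satisfiable if and only if some number lies in $\bigcup_{l\in C}G_l'$ for every clause $C$.

Choose $\eta$ as in step (2), with $R$ bounding the endpoints of all these progressions. Put $G_l=\eta G_l'$, with costs $c^l_s$. The initial state is a uniformly random clause. The first action selects one of its literals $l$ and moves to $s_0$ in a copy of the chain reserved for $l$. After $H$ more steps, state $s$ of that copy pays the lottery generated by $w_0+(1-q)\omega2^Hc_s^l(\xi)$, now with $d=1$. Lemma~\ref{lem:fold} gives
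\[
w^*(z)=q+\frac{(1-q)\,\omega}{m}\sum_C\min_{l\in C}\dist(\xi,G_l)^2 .
\]
The maximum of $\phi^*$ is attained and $\phi^*(0)=-1$. Hence $Q^*_\delta\ge0$ if and only if the sum vanishes for some $z$, which holds if and only if the formula is satisfiable.

In both cases every return law is a mixture of lotteries from Lemma~\ref{lem:lottery}, so all its masses are at least $b$.
\end{proof}

\subsection{Proof of the approximation results in Section~\ref{sec:approx}}\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Fix $\delta$ and a deterministic Markov policy that attains $Q_\delta^*$. Let $\phi$ be its dual objective, let $\alpha^*$ maximize $\phi$, and put $\beta^*=1/\alpha^*$ when $\alpha^*>0$. Since $Q_\delta(\pi_\alpha)\ge\phi^*(\alpha)\ge\phi(\alpha)$, it suffices to find a grid point with $\phi(\alpha)\ge\phi(\alpha^*)-\eps$. The grid contains $0$, so assume $\alpha^*>0$. Then $\phi'(\alpha^*)=0$.

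(1) \emph{Case $\beta^*\le2\ell$.} There is a grid point $\alpha=1/\beta$ with $0\le\sqrt\beta-\sqrt{\beta^*}\le\sqrt{2\eps}$. By \eqref{eq:deriv}, $\delta=\beta^*\Lambda'(\beta^*)-\Lambda(\beta^*)$ and $\phi(\alpha^*)=-\Lambda'(\beta^*)$. Since $\Lambda''\le1/4$,
\begin{align*}
\phi(\alpha^*)-\phi(\alpha)&=\frac{\Lambda(\beta)-\Lambda(\beta^*)-\Lambda'(\beta^*)(\beta-\beta^*)}{\beta}\\
&\le\frac{(\beta-\beta^*)^2}{8\beta}\le\frac{(\sqrt\beta-\sqrt{\beta^*})^2}2\le\eps .
\end{align*}

(2) \emph{Case $\alpha^*<1/(2\ell)$.} Let $U$ be the excess of $Y$ over its smallest value. By Assumption~\ref{ass:b}, the law tilted by $e^{-\beta Y}$ gives $\{U>t\}$ probability at most $e^{-\beta t}/b$. With $L=\log(1/b)$,
\[
\Lambda''(\beta)\le\int_0^\infty2t\min\{1,e^{L-\beta t}\}\,dt=\frac{L^2+2L+2}{\beta^2}\le\frac{\ell^2}{\beta^2}.
\]
By \eqref{eq:deriv}, $-\phi''(a)\le\ell^2/a$ for all $a>0$. There is a grid point $\alpha$ with $0\le\sqrt{\alpha^*}-\sqrt\alpha\le\sqrt{\eps/2}/\ell$. Taylor's formula, extended to $\alpha=0$ by continuity, gives
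\[
\phi(\alpha^*)-\phi(\alpha)\le\ell^2\!\int_\alpha^{\alpha^*}\!\frac{a-\alpha}{a}\,da
\le2\ell^2\!\int_\alpha^{\alpha^*}\!\frac{\sqrt a-\sqrt\alpha}{\sqrt a}\,da
=2\ell^2\big(\sqrt{\alpha^*}-\sqrt\alpha\big)^2\le\eps .
\]

(3) \emph{The bound without $b$.} Let $\chi=\sqrt{2\eps/(3\delta)}$. Use the points $1/(2\eps j^2)$ for $1\le j\le\lceil(2\eps)^{-1/2}\rceil$. Add the points $(\eps/\delta)(1+\chi)^j$ for $j\ge0$, up to the first that is at least $1$. This grid has the stated size.

If $\alpha^*\ge1$, the calculation in step (1) applies. If $0\le\alpha^*\le\eps/\delta$, then $\phi(\eps/\delta)\ge\phi(\alpha^*)-\eps$ because $\rho$ is nondecreasing. Otherwise $\beta^*>1$, and some grid point $\alpha$ lies in $[\alpha^*,(1+\chi)\alpha^*]$.

Since the range of $Y$ is at most one, $|\Lambda'''|\le\Lambda''$. Hence $\Lambda''(t)\ge e^{t-\beta}\Lambda''(\beta)$ for $t\le\beta$. For $\beta\le\beta^*$, equation \eqref{eq:deriv} yields
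\[
\delta\ge\int_0^\beta t\Lambda''(t)\,dt\ge\Lambda''(\beta)(\beta-1+e^{-\beta})\ge\Lambda''(\beta)\frac{\beta^2}{\beta+2},
\]
where the last step uses $e^{-\beta}\ge(2-\beta)/(2+\beta)$. It follows that $-\phi''\le\delta\beta^*(\beta^*+2)\le3\delta/(\alpha^*)^2$ on $[\alpha^*,\infty)$. Therefore $\phi(\alpha^*)-\phi(\alpha)\le\frac32\delta\chi^2=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We may assume $n\ge7$. Let $Z=\pm1$ with probabilities proportional to $e^{\pm\beta_0}$, so that $\P(Z=-1)=b$. For $\sigma>0$, the dual objective of the return $\sigma Z$ is
\[
\phi_\sigma(\alpha)=-\alpha\log\cosh(\beta_0-\sigma/\alpha),\qquad\text{with}\quad
\partial_\sigma\phi_\sigma(\alpha)=\tanh(\beta_0-\sigma/\alpha).
\]
Its robust value is therefore $0$. At $\alpha=0$, the derivative in $\sigma$ is $-1$.

Put $h=1/(4n)$. In the one-step model $\mathcal M_0$, action $j\in\{1,\dots,n\}$ returns $jhZ$. For $3\le i\le n-2$, the model $\mathcal M_i$ is the same except that action $i$ returns $ihZ+2\eps$. All these models have returns in an interval of length one and satisfy Assumption~\ref{ass:b}. In $\mathcal M_i$, action $i$ is the only $\eps$-optimal action. Let the planner break ties by the smallest index.

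If $\alpha\beta_0\ge(i+2)h$, then $\partial_\sigma\phi_\sigma(\alpha)\ge\tanh(\beta_0/n)$ for $\sigma\in[ih,(i+1)h]$. If $\alpha\beta_0\le(i-2)h$, then $\partial_\sigma\phi_\sigma(\alpha)\le-\tanh(\beta_0/n)$ for $\sigma\in[(i-1)h,ih]$. In either case, a neighboring action beats action $i$ in $\mathcal M_0$ by at least
\[
h\tanh(\beta_0/n)\ge\tfrac3{16}\min\{\beta_0/n^2,\,1/n\}\ge3\eps,
\]
where we used $\tanh t\ge\frac34\min\{t,1\}$. Action $i$ is then not $\alpha$-optimal in either model, and the planner gives the same answer in $\mathcal M_0$ and $\mathcal M_i$. A call can thus distinguish $\mathcal M_i$ from $\mathcal M_0$ only if $|\alpha\beta_0/h-i|<2$, which holds for at most four values of $i$.

Fix the algorithm's random choices and run it on $\mathcal M_0$. For all but at most $4T$ values of $i$, it behaves identically on $\mathcal M_i$, and its output is correct for at most one of those. Averaging over $i$ and over the random choices gives $2/3\le(4T+1)/(n-4)$. Hence $T\ge n/6-1$.
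\end{proof}

\subsection{Proof of the extension results in Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
Start from case 1 of Theorem~\ref{thm:hard}. For the first claim, attach a label $y\in\{-2,\dots,2\}$ to the state, initially $0$. On entering state $s'$, draw a fresh label $y'\sim\nu_{s'}$ and pay $y'-y$. The rewards telescope to the last label. Earlier labels only supply extra randomization, so the achievable return laws are unchanged.

For the other two claims, record the time in the state. From $(s,H)$, move with probability $\nu_s(y)$ to a state that pays $y$ once and then enters a zero-reward sink. The return becomes $\gamma^{H+1}Y$, with $\gamma=1$ for total rewards. Multiplying the return by a positive constant multiplies the robust value by the same constant, so its sign is preserved.
\end{proof}

\end{document}
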